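# Approximate Pareto Curves without the $n^k$ Factor: Spanning Trees, Matchings, and Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Papadimitriou and Yannakakis showed that a problem with $n$ elements and $k$ nonnegative linear objectives has an $\epsilon$-approximate Pareto curve of $O(p/\epsilon)^k$ points, where $p$ is the logarithm of the range of objective values. Their algorithm for discrete problems takes time $n^{\Omega(k)}$, even when $p=O(\log n)$. We remove this factor for a class of problems defined by a condition on the edges of their polytopes. For these problems, single-objective optimization yields a short list of solutions whose small neighborhoods approximate the whole discrete curve. If the exact version is also pseudopolynomial, the curve can be constructed in time $p^k(k/\epsilon)^{O(k^2\log k)}$ times a polynomial in the input size whose degree does not depend on $k$. This applies to spanning trees and, with randomization, to matchings (not required to be perfect) and to common independent sets of two linear matroids. For matchings and spanning trees we give randomized algorithms in which the polynomial is linear. For spanning trees the time is $n(kp/\epsilon)^{O(k)}$.*

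## 1. Introduction

A network is to be assembled from $n$ candidate links. Link $e$ has a price $w_1(e)$, a power consumption $w_2(e)$, a maintenance load $w_3(e)$, and so on through $k$ criteria. Any spanning tree $S$ will do, and it is judged by the vector

$$w(S)=\sum_{e\in S}(w_1(e),\ldots,w_k(e)).$$

The planner wants a short menu of trees that matches every possible tree, to within $1+\epsilon$, in all criteria. With one criterion this takes nearly linear time. How much more should $k$ criteria cost?

Such a menu is an *$\epsilon$-approximate Pareto curve*. Papadimitriou and Yannakakis [PY] proved that $O(p/\epsilon)^k$ entries suffice, where $p$ is the logarithm of the range of objective values. They asked when an algorithm for one objective yields an algorithm for the curve. For convex problems they showed that weighted sums are enough. For discrete problems they gave a reduction to the *exact version*, which asks for a solution of prescribed weight. The reduction rounds each objective to about $n/\epsilon$ levels and packs all $k$ of them into one number. It therefore takes time $n^{\Omega(k)}$, even when the weights are polynomially bounded and the menu has only $O(\epsilon^{-1}\log n)^k$ entries.

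To our knowledge, every published fully polynomial scheme for trees or matchings has this factor. Schemes based on linear programming, such as [CVZ, GRSZ, BN], can keep one objective exact, but they enumerate the heavy elements of the solution. For matroid bases the time is $n^{O(k^{1.5}/\epsilon)}$ [BN]. With a single budget the enumeration can be avoided, at a cost exponential in $1/\epsilon$ [HL, DKS]. Closest to our work is that of Eisenbrand, Rohwedder and Węgrzycki [ERW]. They use a proximity theorem to find a base of a linear matroid that meets $k$ equations with coefficients up to $\Delta$, in time $(k\Delta)^{O(k^2)}n^{O(1)}$. Rounding for approximation, however, makes $\Delta$ about $n/\epsilon$.

We show that the factor $n^k$ is unnecessary for what we call *divisible* problems. Roughly, these are problems in which a move between adjacent vertices of the polytope can be stopped anywhere. Matroid bases, matchings and common independent sets of two matroids are divisible (Theorem 1).

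Our main result (Theorem 2) concerns a divisible problem at a fixed scale of the objectives. Using only single-objective optimization and such partial moves, we construct $(k/\epsilon)^{O(k^2\log k)}$ solutions, called *centers*. Every achievable vector at that scale is approximated by changing $(k/\epsilon)^{O(1)}$ elements of some center. Neither bound depends on $n$. A pseudopolynomial algorithm for the exact version can then search around the centers, with coefficients independent of $n$ (Theorem 3 and Corollary 4). Searching near weighted-sum optima is a long-standing heuristic [HR], and these results give a worst-case guarantee for a version of it.

The difficulty is the interaction between heavy and light elements. A solution can have $1/\delta$ elements of weight above $\delta$, and each can displace light elements of weight nearly $\delta$. The total displacement is thus as large as the solution itself. One can look for a scale at which the solution has little weight, but then $\delta$ becomes exponentially small in $1/\epsilon$. We instead accept the displacement. We arrange the centers in a family that varies almost continuously with the weights on the objectives. Brouwer's theorem then shows that, for any choice of heavy elements, some center is displaced to the right place.

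We end with randomized algorithms for matchings (Theorem 5) and spanning trees (Theorem 6) whose time is $n$ times a function of $k$, $p$ and $\epsilon$. For trees this function is $(kp/\epsilon)^{O(k)}$, and the output alone can require $\Omega(p/\epsilon)^{\lfloor k/2\rfloor}$ trees. Our algorithms approximate every objective and keep none exact. Paths and perfect matchings are not divisible, and we claim nothing for them.

## 2. Covers and Divisible Problems

An instance $x$ consists of a set $E$ of $n$ elements, a family $F$ of subsets of $E$ called *solutions*, and a vector $w(e)$ of $k\ge2$ nonnegative rationals for each element. We identify sets with their incidence vectors and write $\oplus$ for symmetric difference. Let $p=\lceil\log_2(4n\,w_{\max}/w_{\min})\rceil$, where $w_{\min}$ and $w_{\max}$ are the extreme positive weights. Throughout, $0<\epsilon\le1/2$.

An *$\epsilon$-cover* is a set of solutions that contains, for every $S^*\in F$, some $S$ with

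$$|w_i(S)-w_i(S^*)|\le\epsilon\,w_i(S^*)\qquad(i=1,\ldots,k).$$

It is a $2\epsilon$-approximate Pareto curve, whichever objectives are minimized and whichever are maximized.

It is enough to work at one scale. Define the *mass* of an element by

$$\mu(e)=\|w(e)\|_1+\frac1{2n},$$

and call a solution *small* if its mass is at most 1. Suppose that we can approximate the vectors of all small solutions to within any given additive error in $\|\cdot\|_\infty$. For each of the $p^k$ choices of $b_i\in\{2^jw_{\min}:0\le j<p\}$, divide $w_i$ by $2kb_i$ and use error $\epsilon/(4k)$. Given $S^*$, consider the least $b_i\ge w_i(S^*)$. At this scale $S^*$ is small, and the error in the original units is at most $\epsilon b_i/2$. This is at most $\epsilon w_i(S^*)$ unless $w_i(S^*)=0$. In that case the error is below $w_{\min}$, and hence zero. The union over all scales is therefore an $\epsilon$-cover.

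At a given scale we forbid elements of mass above 1, since no small solution uses them. We write $d(A,B)=\mu(A\oplus B)$. An affine function is *bounded* if its coefficient at each $e$ has absolute value at most $\mu(e)$. Examples are $w_i$, $d(\cdot,B)$, and $u\cdot w$ for $u\in[-1,1]^k$.

Two solutions are *adjacent* if they span an edge of the convex hull of $F$. The family $F$ is *divisible* if, for all adjacent $A$ and $B$, the set $A\oplus B$ can be arranged in a circle with the following property:

> For every nonempty arc $I$ there is a set $J$ with $I\subseteq J\subseteq I^+$ and $A\oplus J\in F$, where $I^+$ consists of $I$ and the at most two elements next to it.

We call $J$ a *completion* of $I$. A divisible problem is *tractable* if circles and completions can be found in polynomial time, and linear functions with coefficients of either sign can be maximized over $F$ in polynomial time. Both properties survive when some elements are fixed in or out. Indeed, the remaining solutions form a face, and large penalties confine the optimization to it.

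**Theorem 1** *The following are divisible and tractable, with matroids given by independence oracles: the bases of a matroid, the matchings of a graph, and the common independent sets of two matroids.*

**Proof:** Linear optimization, and the facts about matroids used below, can be found in [Sch]. Adjacent bases differ in two elements, so $J=A\oplus B$ always works. Adjacent matchings differ in a single alternating path or cycle. Use its natural order, and complete $I$ by adding the edges of $A$ that touch $I\cap B$.

For two matroids we follow the known description of adjacency [FT, Iwa]. Add $n$ free dummy elements to both matroids and truncate them to rank $n$. Extend $A$ and $B$ to common bases $A'$ and $B'$ by nested sets of dummies. For $i=1,2$, take the smallest face of the $i$th base polytope that contains $(A'+B')/2$. It is the base polytope of a matroid $N_i$, which can be computed in polynomial time.

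By Edmonds' intersection theorem, the common bases of $N_1$ and $N_2$ are the vertices of the smallest face of the common base polytope containing $(A'+B')/2$. Such a vertex lies between $A'\cap B'$ and $A'\cup B'$. Its restriction to $E$ is $A$ or $B$, by adjacency. So it is $A'$ or $B'$.

On $A'\oplus B'$, draw $a\to b$ when $A'-a+b$ is a base of $N_1$, and $b\to a$ when it is a base of $N_2$. There is a perfect matching in each direction, so there is a directed cycle. A shortest one is chordless. Exchanging along a unique perfect matching preserves bases, so flipping this cycle gives a common base, which must be $B'$. Hence the cycle covers $A'\oplus B'$.

Use this cycle, with the dummies omitted, as the circle. Given $I$, add both cycle neighbors of each element of $I\cap B$, and call the result $J'$. The elements of $I\cap B$ are uniquely matched to their predecessors, so $A'\oplus J'$ is contained in a base of $N_1$. Their successors give the same conclusion for $N_2$. Thus $J'\cap E$ is a completion. □

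## 3. Centers

A short list of solutions that approximates all small solutions always exists. The content of the next theorem is that, up to a small local correction, such a list can be *found* without any algorithm for the exact version.

**Theorem 2** *For every tractable divisible problem there is a deterministic algorithm with the following guarantee. In time $(k/\epsilon)^{O(k^2\log k)}|x|^{O(1)}$ it lists $(k/\epsilon)^{O(k^2\log k)}$ solutions, the centers. For every small solution $S^*$ there are a center $C$ and a solution $S$ with*

$$|S\oplus C|\le r=(k/\epsilon)^{O(1)}\qquad\text{and}\qquad\|w(S)-w(S^*)\|_\infty\le\epsilon .$$

*The hidden constants do not depend on $k$.*

### 3.1. Moving between Solutions

**Lemma 1** *For distinct $A,B\in F$, the vector $B-A$ is a positive combination of vectors $Y-A$, where each $Y$ is adjacent to $A$ and $Y\oplus A\subseteq B\oplus A$.*

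**Proof:** The solutions that agree with $A$ outside $A\oplus B$ form a face. This face lies in the cone generated by its edges at $A$. □

**Lemma 2** *For $A,B\in F$ and $Z\subseteq E$, there is an $S\in F$ that agrees with $B$ on $Z$, with $S\oplus A\subseteq B\oplus A$ and $|(S\oplus A)\setminus Z|\le2|Z|$.*

**Proof:** Start with $S=A$. While $S$ and $B$ disagree on some $e\in Z$, Lemma 1 gives a neighbor $Y$ of $S$ with $e\in Y\oplus S\subseteq B\oplus S$. Flip a completion of the arc $\{e\}$. This corrects $e$ and at most two other elements, and creates no new disagreement. □

Given a threshold $\delta$, call an element *heavy* if its mass exceeds $\delta$, and *light* otherwise. Solutions that differ only in light elements can be averaged. Statements of this kind are known for matchings and matroid intersection [BBGS, CVZ]. We derive one from divisibility, using the usual exponential potential.

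**Lemma 3** *Let $M\ge1$ and $0<\eta\le1$. Let $y$ be a given convex combination of solutions $A_i$ that agree on the heavy elements, with $\mu(y)\le2M$. Let $f_1,\ldots,f_m$ be bounded, and suppose that*

$$\delta\le\frac{\eta^3}{2^{16}M^2\ln(2m+2)}.$$

*In time polynomial in the input and $M/\eta$, one can find $S\in F$ that agrees with the $A_i$ on the heavy elements, such that $\mu$ and all the $f_j$ take values at $S$ within $\eta$ of their values at $y$.*

**Proof:** Add $\mu$ to the functions, and then add the negatives of all of them. Shift these $2m+2$ functions so that they vanish at $y$. Put

$$\Lambda=\frac{2\ln(2m+2)}\eta,\qquad\rho=\frac\eta{10M},\qquad\kappa=\frac\rho{4\Lambda},\qquad\Psi(S)=\sum_je^{\Lambda f_j(S)}.$$

Then $\delta\le\rho\kappa/64$. Start with $S$ equal to an $A_i$ of least mass, so that $\ln\Psi(S)\le5\Lambda M$.

Suppose that $z=\max_jf_j(S)>\eta$. Let $q_j=e^{\Lambda f_j(S)}/\Psi(S)$ and $f=\sum_jq_jf_j$. The entropy of $q$ is at most $\ln(2m+2)$, so $f(S)\ge z-\eta/2>z/2$.

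The gain $g(D)=f(S)-f(S\oplus D)$ is additive in $D$, and $|g(e)|\le\mu(e)$. Average over the combination that defines $y$. The average of $g(S\oplus A_i)$ exceeds $z/2$, and the average of $\mu(S\oplus A_i)$ is at most $4M+z$. Hence $g-\rho\mu$ is positive on some $S\oplus A_i$.

With $n$ optimizations, find a minimal $D\subseteq S\oplus A_i$ such that $S\oplus D\in F$ and $g(D)>\rho\mu(D)$. By Lemma 1 and minimality, $S\oplus D$ is adjacent to $S$.

If $\mu(D)\le\kappa$, let $J=D$. Otherwise cut the circle into arcs with masses between $\kappa/8$ and $\kappa/2$. One arc $I$ has $g(I)>\rho\mu(I)$, and we let $J$ be its completion. Then

$$g(J)-\rho\mu(J)/2\ge\rho\kappa/16-4\delta\ge0.$$

In both cases $J\neq\emptyset$, $\mu(J)\le\kappa$ and $g(J)\ge\rho\mu(J)/2$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\frac{\Psi(S\oplus J)}{\Psi(S)}\le1-\Lambda g(J)+\Lambda^2\mu(J)^2\le1-\frac{\Lambda\rho}{8n}.$$

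Replace $S$ by $S\oplus J$ and repeat. As $\Psi\ge1$, there are at most $40Mn/\rho$ steps. The exponentials are needed only to inverse-polynomial relative accuracy. □

### 3.2. Correcting a Nearly Optimal Solution

We now fix the parameters:

$$\alpha=\frac\epsilon5,\quad M=\frac{20}\alpha,\quad\theta=\frac\alpha{8M},\quad\zeta=\frac{\alpha\theta}4,\quad L=\Big\lceil(k+1)\ln\frac{8M}\alpha\Big\rceil,\quad\eta=\frac\zeta{2k(L+1)}.$$

Triangulate $[-1,1]^k$ into $k!\lceil16M/\zeta\rceil^k$ simplices of $\ell_\infty$-diameter at most $\zeta/(8M)$. Let $\mathcal T$ be the result of $L$ barycentric subdivisions, and let $N$ be its number of vertices. Each subdivision multiplies the number of simplices by $(k+1)!$, so $N=(k/\epsilon)^{O(k^2\log k)}$.

Choose $\delta=(\epsilon/k)^{O(1)}$ so that Lemma 3 applies with $m=N+k$. Finally, let

$$\ell=\Big\lceil\frac{128M}{\alpha\theta\delta^2}\Big\rceil,\qquad r_0=\frac{10\ell}\delta .$$

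Compute a solution $S_0$ of least mass. We may assume that it is small. Let $F_0$ consist of the solutions that agree with $S_0$ on the heavy elements. For $u\in[-1,1]^k$ let

$$\phi(u)=\max\{u\cdot w(y):y\in\operatorname{conv}F_0,\ \mu(y)\le M\}.$$

A solution $C\in F_0$ is *good for $u$* if $\mu(C)\le M+\zeta$ and $u\cdot w(C)\ge\phi(u)-\zeta$.

**Lemma 4** *Let $C$ be good for $u$, and let $S^*$ be small. There are a solution $S$ and a set $Z$ of at most $r_0$ elements such that*

*(a) $S\oplus C\subseteq S^*\oplus C$, and $S$ agrees with $S^*$ on the heavy elements;*

*(b) $\mu((S\oplus C)\setminus Z)\le\alpha$;*

*(c) $u\cdot w(S)\ge u\cdot w(S^*)-\alpha$.*

**Proof:** Let $H=\{e_1,\ldots,e_h\}$ be the set of heavy elements of $S^*\oplus C$. They lie in $S^*\cup S_0$, so $\mu(H)\le2$ and $h\le2/\delta$. Also $d(C,S^*)\le2M$. By duality there is a $\beta\ge0$ such that

$$\phi(u)=\beta M+\max_{X\in F_0}c(X),\qquad\text{where }c=u\cdot w-\beta\mu.$$

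*Suppose first that $\beta>\alpha/2$.* Taking $X=S_0$ gives $\phi(u)\ge\beta(M-1)-1\ge8$. Apply Lemma 2 to $C$, $S^*$ and $H$. The resulting $S$ satisfies (a), and $d(S,C)\le2+2h\delta\le6$. Hence $u\cdot w(S)\ge1\ge u\cdot w(S^*)$. Take $Z=S\oplus C$, which has at most $3h$ elements.

*Suppose now that $\beta\le\alpha/2$.* Then $C$ maximizes $c$ over $F_0$ to within $2\zeta$. We impose the elements of $H$ one at a time, each time adding a small penalty for moving. Let $G_j$ be the set of solutions $X$ with $X\oplus C\subseteq S^*\oplus C$ that agree with $S^*$ on $e_1,\ldots,e_j$. Each $G_j$ contains $S^*$.

Let $A_0$ maximize

$$c_0(X)=c(X)-\theta\,d(X,C)-K\,|(X\oplus C)\cap H|$$

over $G_0$, where $K$ is large enough to force $A_0\in F_0$. Comparison with $C$ gives $d(A_0,C)\le2\zeta/\theta=\alpha/2$. For $j=1,\ldots,h$, let $A_j$ maximize

$$c_j(X)=c_{j-1}(X)-(\theta/h)\,d(X,A_{j-1})$$

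over $G_j$. Among the maximizers, choose one for which $D_j=A_j\oplus A_{j-1}$ is minimal.

Put $S=A_h$, so that (a) holds. We have $c_h(S)\ge c_h(S^*)$, and both sides include the penalty $Kh$. Therefore $c(S)\ge c(S^*)-4M\theta=c(S^*)-\alpha/2$. Since $\beta\mu(S^*)\le\alpha/2$, this proves (c).

For (b), fix a $j$ with $D=D_j$ nonempty, and write $A=A_{j-1}$. The gain $g(X)=c_j(A\oplus X)-c_j(A)$ is additive, and $|g(e)|\le4\mu(e)$ for light $e$. Because $A$ maximizes $c_{j-1}$ over $G_{j-1}$,

$$g(X)\le-(\theta/h)\,\mu(X)\qquad\text{whenever }X\subseteq D,\ A\oplus X\in F.\tag{1}$$

In particular $A\notin G_j$, since otherwise $A$ would be better than $A_j$. So $e_j\in D$.

We claim that $A_j$ is adjacent to $A$. Expand $A_j-A$ by Lemma 1. The neighbors that flip $e_j$ lie in $G_j$, and their coefficients sum to 1. The other neighbors have negative gain, by (1). Hence one of the former has gain at least $g(D)$, and by minimality it is $A_j$.

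If $|D|\le4\ell+1$, let $I_j=D$. Otherwise, consider the $2\ell$ elements on each side of $e_j$ in the circle. Each side contains two consecutive elements of total mass at most $2M/\ell\le\delta$. Cut the circle inside both of these pairs. Let $I_j$ be the arc that contains $e_j$, and let $J$ and $J'$ be completions of $I_j$ and of the other arc.

Then $J\cup J'=D$, and $J\cap J'$ lies within the two pairs. Also $A\oplus J\in G_j$, so $g(J)\le g(D)$. It follows that

$$g(J')=g(D)-g(J)+g(J\cap J')\ge-16M/\ell .$$

By (1), $\mu(D\setminus I_j)\le\mu(J')\le16Mh/(\theta\ell)$.

Let $Z$ be the union of the sets $I_j$. Then $|Z|\le5h\ell\le r_0$, and

$$\mu((S\oplus C)\setminus Z)\le\frac\alpha2+\frac{16Mh^2}{\theta\ell}\le\alpha .\qquad\square$$

### 3.3. An Almost Continuous Family

Optima for nearby values of $u$ can be far apart. Repeated averaging removes these jumps.

**Lemma 5** *In time $N^{O(1)}|x|^{O(1)}$ one can assign to each vertex $v$ of $\mathcal T$ a solution $C_v$ that is good for $v$, so that $d(C_v,C_{v'})\le\alpha$ whenever $v$ and $v'$ lie in a common simplex.*

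**Proof:** For each vertex $v$ of the initial triangulation, compute a convex combination $y_v$ of members of $F_0$ with $\mu(y_v)\le M$ and $v\cdot w(y_v)\ge\phi(v)-\zeta/4$. The ellipsoid method does this [GLS]. Lemma 3, applied to $w_1,\ldots,w_k$, turns $y_v$ into $C_v$.

In each subdivision, treat the simplices of positive dimension in order of increasing dimension. For a simplex $\sigma$, apply Lemma 3 to the uniform average of the solutions at its vertices. As the functions, use $w_1,\ldots,w_k$ and the distances to *all* solutions assigned so far. Assign the result $C_\sigma$ to the barycenter of $\sigma$.

Let $R$ bound the distance between solutions in a common simplex before a subdivision. Afterwards, two vertices of a common simplex are barycenters of some $\tau\subset\sigma$. Since $C_\sigma$ preserves the average distance to $C_\tau$, and $C_\tau$ preserves the average distance to each old solution,

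$$d(C_\sigma,C_\tau)\le\operatorname*{avg}_{v\in\sigma}\ \operatorname*{avg}_{v'\in\tau}\ d(C_v,C_{v'})+2\eta\le\Big(1-\frac1{k+1}\Big)R+2\eta .$$

The second inequality holds because the terms with $v=v'$ vanish. Initially $R\le4M$. After $L$ subdivisions, $R\le\alpha/2+2(k+1)\eta\le\alpha$.

It remains to check goodness. Let $u$ be a vertex of $\mathcal T$ in an initial simplex $\Sigma$. By induction, $(w(C_u),\mu(C_u))$ is within $(L+1)\eta=\zeta/(2k)$, in each coordinate, of a convex combination of the vectors $(w(y_v),\mu(y_v))$ over the vertices $v$ of $\Sigma$. For each such $v$,

$$u\cdot w(y_v)\ge\phi(u)-\zeta/4-2M\|u-v\|_\infty\ge\phi(u)-\zeta/2 .$$

So $C_u$ is good for $u$. □

**Proof of Theorem 2:** The centers are the solutions $C_v$. Fix a small $S^*$, and let $t=w(S^*)$. For each vertex $v$, let $S_v$ and $Z_v$ be given by Lemma 4 for $C_v$. Extend $v\mapsto w(S_v)$ linearly over each simplex of $\mathcal T$, obtaining a continuous map $\Gamma$ on the cube.

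By (a), $\|w(S_v)-t\|_1\le2M$. Together with (c) and the bound on the diameters of the simplices, this gives

$$u\cdot(t-\Gamma(u))\le2\alpha\qquad\text{for all }u\in[-1,1]^k.$$

Map $u$ to $u+t-\Gamma(u)$, and clip each coordinate to $[-1,1]$. By Brouwer's theorem this map has a fixed point $u$. Wherever $t_i\ne\Gamma_i(u)$, the coordinate $u_i$ must equal the sign of $t_i-\Gamma_i(u)$. Hence

$$\|t-\Gamma(u)\|_1=u\cdot(t-\Gamma(u))\le2\alpha .$$

Let $v_0,\ldots,v_k$ be the vertices of a simplex containing $u$. Put $C=C_{v_0}$ and $Z=\bigcup_iZ_{v_i}$. The function $f(X)=\mu((X\oplus C)\setminus Z)$ is bounded. By (b) and Lemma 5, $f(S_{v_i})\le2\alpha$ for all $i$.

The solutions $S_{v_i}$ agree on the heavy elements and have mass at most $2M$. Average them by Lemma 3, with the barycentric coordinates of $u$ as coefficients. This gives a solution $S'$ with $\|w(S')-t\|_\infty\le2\alpha+\eta$ and $f(S')\le2\alpha+\eta$.

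Finally, apply Lemma 2 to $C$, $S'$ and $Z$. The resulting $S$ differs from $C$ in at most $3(k+1)r_0$ elements. It differs from $S'$ only within $(S'\oplus C)\setminus Z$. Thus $\|w(S)-t\|_\infty\le4\alpha+2\eta\le\epsilon$. □

## 4. From Centers to Covers

By the *exact version* we mean the following problem: given integer coefficients and an integer target, find a solution of exactly that value, or report that none exists. The formulation in [PY] asks only for a decision and has nonnegative coefficients. For pseudopolynomial time the two are equivalent. Adding a large constant to all coefficients, and trying each cardinality, removes the signs. One more high-order digit fixes any chosen elements in or out, which reduces search to decision.

The next lemma packs several objectives into one, as in [PY]. As in [ERW], a bound on the distance keeps the digits short.

**Lemma 6** *Given $C\subseteq E$ and an integer $r\ge1$, let $\mathcal B$ be the set of solutions $S$ with $|S\oplus C|\le r$. One can find a subset of $\mathcal B$ whose vectors approximate those of all of $\mathcal B$ to within $\epsilon$ in $\|\cdot\|_\infty$. This takes $(r/\epsilon)^{O(k)}$ calls to the exact version, with coefficients of magnitude $(r/\epsilon)^{O(k)}$.*

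**Proof:** Recall that elements of mass above 1 are forbidden. We take $C$ to avoid them, as it does in all our applications. Let $R=\lceil r/\epsilon\rceil$ and $Q=2Rr+1$. Let $s_e=-1$ for $e\in C$, and $s_e=1$ otherwise. Give each allowed element the code

$$Q^k+\sum_{i=1}^kQ^{i-1}\big(R+\lfloor s_eR\,w_i(e)\rfloor\big),$$

and give each forbidden element the code $(r+1)Q^k$.

The total code of $S\oplus C$ is an affine function of $S$. A sum of at most $r$ allowed codes has no carries in its lowest $k$ digits. So the total is below $(r+1)Q^k$ exactly when $S\in\mathcal B$. In that case it determines $|S\oplus C|$, and it determines each $w_i(S)$ to within $r/R\le\epsilon$. Ask for a solution with each total below $(r+1)Q^k$. □

**Theorem 3** *Suppose that a problem is divisible and tractable, and that its exact version has a pseudopolynomial algorithm. Then an $\epsilon$-cover can be constructed in time*

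$$p^k\,(k/\epsilon)^{O(k^2\log k)}\,|x|^{O(1)},$$

*where the exponent of $|x|$ does not depend on $k$. If the algorithm for the exact version is randomized with bounded error, so is the construction.*

**Proof:** At each of the $p^k$ scales of Section 2, apply Theorem 2 and then apply Lemma 6 to every center, both with error $\epsilon/(8k)$. Repeat each randomized call enough times for a union bound. □

When the weights are polynomially bounded integers, $p^k\le k^{O(k)}n$. The time is then $(k/\epsilon)^{O(k^2\log k)}$ times a fixed polynomial.

**Corollary 4** *The bound of Theorem 3 holds for the following problems, deterministically for the first and with bounded-error randomization for the others:*

- *spanning trees;*
- *matchings in general graphs;*
- *bases of a linear matroid, and common independent sets of two linear matroids represented over the same finite field or over the rationals.*

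**Proof:** Use Theorem 1 and the exact algorithms of [BP], [MVV] and [CGM]. Matchings reduce to perfect matchings by joining the graph to a copy of itself, with weight zero on all new edges. Common independent sets of each size reduce to common bases by random truncation. □

## 5. Algorithms Linear in the Number of Edges

Here $n$ is the number of edges of a graph, and we count arithmetic operations. Both algorithms are randomized and succeed with probability at least $2/3$. By Section 2 it suffices to approximate the small solutions at one scale to within $O(\epsilon)$, and we may assume that $\epsilon\le1/(4k)$. Both algorithms shrink the graph before calling Lemma 6. They keep a few representative edges of each rounded weight, in the manner of [DKS].

### 5.1. Matchings

**Theorem 5** *An $\epsilon$-cover of the matchings of a graph can be constructed in randomized time $n\,p^{O(k)}(k/\epsilon)^{O(k^2\log k)}$.*

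**Proof:** Here $S_0$ is empty. Three steps of the general algorithm need faster implementations.

*The points $y_v$.* Let $\nu=\zeta/(8M)$. For $\beta=0,\nu,2\nu,\ldots$, compute a $(1-\nu)$-approximate maximum matching $X_\beta$ under $c_\beta=v\cdot w-\beta\mu$, using only light edges with $c_\beta>0$. Each takes time $O(n\nu^{-1}\log\nu^{-1})$ [DP]. Stop when $\beta\ge1$, where $X_\beta$ is empty.

If $\mu(X_0)\le M$, take $y_v=X_0$. Otherwise there are consecutive values $\beta<\beta'$ with $\mu(X_\beta)>M\ge\mu(X_{\beta'})$. Let $y_v$ be the mixture of these two matchings that has mass $M$. If $y^*$ attains $\phi(v)$, both matchings have $c_\beta$-value at least $c_\beta(y^*)-2\nu M$. Hence $v\cdot w(y_v)\ge\phi(v)-\zeta/4$.

*Averaging.* It suffices to average two matchings at a time, with error $\eta'=\eta/(k+1)$. Let $A$ and $B$ have coefficients $1-q\ge q$, so that $q\,\mu(A\oplus B)\le2M$. For a parameter $\kappa$, treat each component of $A\oplus B$ of mass at most $\kappa$ as one piece. Cut the other components into arcs with masses between $\kappa/8$ and $\kappa/2$. Flip each piece independently with probability $q$, and delete the remaining edges of $A$ that touch a new edge.

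Before the deletions, each bounded function has the correct mean. Its change is a sum of independent terms of size at most $\kappa$, with variance at most $2M\kappa$. The same holds for the flipped mass. Let $\kappa$ be a small constant times $\eta'^2/(M\ln(N+k))$. By Bernstein's inequality, with probability at least $1/2$ all these deviations are at most $\eta'/2$.

The deleted mass is then at most $16(\delta/\kappa)(2M+1)$. This is at most $\eta'/2$ once $\delta$ is decreased by a factor polynomial in $k/\epsilon$, which Section 3 permits. We check the outcome and repeat if necessary.

*The search.* Fix a center $C$. Call an edge *tiny* if its mass is at most $\epsilon/r$. A matching within distance $r$ of $C$ has at most $s=\lceil r+2Mr/\epsilon\rceil$ edges that are not tiny. The *type* of a non-tiny edge outside $C$ is its vector rounded down to multiples of $\epsilon/r$.

Scan the edges of each type. Keep an edge unless one of the following holds for the edges of that type kept so far: one of them is parallel to it, $2s$ of them meet one of its ends, or there are $4s^2$ of them.

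In a matching of at most $s$ edges, a discarded edge can be replaced by a kept edge of its type. This is clear in the first case. In the other two, the rest of the matching covers at most $2s-2$ vertices. These block fewer than $2s$ of the kept edges at the given end, and fewer than $4s^2$ kept edges in all. The at most $r$ replacements change the vector by at most $\epsilon$.

Apply Lemma 6 to the graph formed by the kept edges and the non-tiny edges of $C$, with the latter as the center. This graph has $(k/\epsilon)^{O(k)}$ edges. Extend each matching found by the tiny edges of $C$ that do not touch it. At most $2r$ tiny edges are left out, so the total error is $O(\epsilon)$. □

### 5.2. Spanning Trees

For trees, random perturbation can replace the subdivisions of Section 3.3. Smoothing an optimum by noise, and bounding its Hessian by a hazard rate, are ideas from online learning [KV, ALT]. Let

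$$\gamma=\frac\epsilon{4(1+\ln n)},\qquad s=\frac{\epsilon\gamma}{24},\qquad\delta=\frac{\epsilon^4}{2^{18}k}.$$

Draw independent variables $\xi_e$ with density $\frac12e^{-|z|}$. For $u\in\mathbb R^k$, give each light edge the *score* $u\cdot w(e)+\gamma\mu(e)\xi_e$. Let $G(u)$ be the forest that Kruskal's algorithm builds from all the light edges, taken in order of decreasing score.

**Lemma 7** *For every small spanning tree $S^*$ there is a $u\in s\mathbb Z^k\cap[-1,1]^k$ with the following property. With probability at least $1/2$, the heavy edges of $S^*$ extend, by edges of $G(u)$, to a spanning tree $S$ with $\|w(S)-w(S^*)\|_\infty\le2\epsilon$.*

**Proof:** Let $T$ be the set of heavy edges of $S^*$, and let $t=w(S^*)$. Let $S(u)$ be the extension of $T$ to a spanning tree by light edges that has the highest score. An edge rejected by Kruskal's algorithm is still rejected after $T$ is contracted, so $S(u)\subseteq T\cup G(u)$. The function

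$$V_\xi(u)=u\cdot w(S(u))+\gamma\sum_{e\in S(u)\setminus T}\mu(e)\xi_e$$

is convex, and $w(S(u))$ is a subgradient. Its expectation $V$ has gradient $\mathbf E\,w(S(u))$.

*Smoothness.* Regard the expected optimal score as a function of the mean scores of the light edges. It is twice continuously differentiable, since it is the convolution of a Lipschitz function with a density whose gradient is integrable. Its first derivatives are $\pi_e=\Pr[e\in S(u)]$. Let $H$ be its Hessian.

The rows of $H$ sum to zero, because all extensions of $T$ have the same size. Its off-diagonal entries are nonpositive, because raising one score cannot bring another edge into the tree. Given the other scores, $e$ is chosen exactly when its own score exceeds a threshold. The density of $\xi_e$ at any $z$ is at most $\Pr[\xi_e>z]$, so $H_{ee}\le\pi_e/(\gamma\mu(e))$. Hence, whenever $|a_e|,|b_e|\le\mu(e)$,

$$|a^{\mathsf T}Hb|\le\sum_{e<f}|H_{ef}|\,(\mu(e)+\mu(f))^2\le2\sum_eH_{ee}\,\mu(e)^2\le\frac2\gamma\,\mathbf E\,\mu(S(u)).$$

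So when $u$ moves at unit speed in $\|\cdot\|_\infty$, both $\mathbf E\,\mu(S(u))$ and each coordinate of $\nabla V$ change at rate at most $(2/\gamma)\,\mathbf E\,\mu(S(u))$.

*The choice of $u$.* Let $u^*$ minimize $V(u)-u\cdot t$ over $[-1,1]^k$. Write $z=\|t-\nabla V(u^*)\|_1$ and $\bar\mu=\mathbf E\,\mu(S(u^*))$. The optimality conditions give $z=u^*\cdot(t-\nabla V(u^*))$. Also $V(u^*)\ge u^*\cdot t$, since $S^*$ is one of the extensions of $T$. Using $\mathbf E(\xi_e-\ln n)_+\le1/n$, we obtain

$$z\le\gamma\,\mathbf E\sum_{e\in S(u^*)\setminus T}\mu(e)\xi_e\le\gamma(\bar\mu\ln n+1).$$

Moreover $\bar\mu\le\|\nabla V(u^*)\|_1+1/2\le z+3/2$. Thus $z\le(\epsilon/4)(z+3/2)$, which gives $z\le\epsilon/2$ and $\bar\mu\le2$.

By smoothness, within distance $2s$ of $u^*$ the expected mass is at most $2e^{4s/\gamma}\le3$, and $\|\nabla V-t\|_\infty\le\epsilon$. Let $u$ be a grid point within $s$ of $u^*$.

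*Concentration.* Our noise satisfies the Poincaré inequality $\operatorname{Var}f\le4\,\mathbf E\|\nabla f\|_2^2$ [BL]. So $V_\xi$ has variance at most $12\gamma^2\delta$ at $u$ and at the $2k$ points obtained by moving one coordinate by $\pm s$. By Chebyshev's inequality, with probability at least $1/2$ we have $|V_\xi-V|\le\epsilon s/2$ at all these points. Both difference quotients of $V_\xi$ in direction $i$ are then within $2\epsilon$ of $t_i$. By convexity, $w_i(S(u))$ lies between them. □

**Theorem 6** *An $\epsilon$-cover of the spanning trees of a graph can be constructed in randomized time $n\,(kp/\epsilon)^{O(k)}$.*

**Proof:** Compute $G=G(u)$ at each of the $O(\epsilon^{-2}\log n)^k$ grid points. With high probability, logarithmically many bits of the scores determine their order at any given point.

Consider a tree $S$ supplied by Lemma 7. It has at most $h=\lfloor1/\delta\rfloor$ heavy edges, so it omits at most $h$ edges of $G$. Since $\mu(S)\le3/2+2k\epsilon\le2$, we have $\mu(G)\le3$. We skip the grid points at which this fails.

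Call an edge of $G$ *tiny* if its mass is at most $\epsilon/h$, and let $G_0$ be the forest of tiny edges. The other edges of $S$ form a forest $I$ with at most $q=\lceil h+3h/\epsilon\rceil$ edges, and $I\cup G_0$ is connected. In particular $G_0$ has at most $q+1$ components.

The *type* of a heavy edge is its vector rounded down to multiples of $\epsilon/h$. For each type, build a forest $K$ of edges of that type. First add edges that join different components of $G_0\cup K$. Then add edges that join different components of $K$. Stop as soon as $|K|=q$. This limit does not cut the first phase short.

A heavy edge $e\in I$ can be replaced by an edge of the forest $K$ of its type, so that $I$ stays a forest and $I\cup G_0$ stays connected. If $(I-e)\cup G_0$ is disconnected, an edge of $K$ reconnects it, because $K\cup G_0$ joins the ends of $e$. Otherwise any edge of $K$ that extends the forest $I-e$ will do. One exists, because either $|K|=q>|I-e|$ or $K$ joins the ends of $e$. Replacing all heavy edges in this way gives a forest $I'$ whose vector is within $\epsilon$ of that of $I$.

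Let $U$ be the union of the forests $K$, so that $|U|=(k/\epsilon)^{O(k)}$. Choose a spanning tree of $U\cup G$ with as few tiny edges as possible, and let $G_1$ be its set of tiny edges. Since $G$ is a forest, $|G_0\setminus G_1|\le|U|$. Contracting $G_1$ in $U\cup G$ therefore leaves a graph with $(k/\epsilon)^{O(k)}$ edges.

By the choice of $G_1$, the set $I'\cup G_1$ is a forest. It extends by tiny edges to a spanning tree $S'$. Both $S$ and $S'$ omit at most $h$ edges of $G$. Hence $\|w(S')-w(S)\|_\infty\le2\epsilon$ and $|S'\oplus G|\le2h$. Apply Lemma 6 to the contracted graph, with center $G\setminus G_1$, radius $2h$ and the algorithm of [BP]. After $G_1$ is restored, one of the trees found is within $5\epsilon$ of $w(S^*)$.

Finally, for the analysis, fix at each scale one small tree in every cube of an $\epsilon$-grid that contains one. After $O(k\log(kp/\epsilon))$ independent repetitions, all of these trees are approximated with probability at least $2/3$. Since $\log n\le p$, the total time is $n(kp/\epsilon)^{O(k)}$. □

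The exponent of $p/\epsilon$ in Theorem 6 is best possible up to a constant factor. Join $\lfloor k/2\rfloor$ bundles of $m$ parallel edges in series. Give the $i$th edge of bundle $j$ the weights $(1+3\epsilon)^i$ and $(1+3\epsilon)^{-i}$ in objectives $2j-1$ and $2j$, and weight zero in the others. Every $\epsilon$-cover, and every $\epsilon$-approximate Pareto curve for minimization, must contain all $m^{\lfloor k/2\rfloor}$ trees. For large $m$ we have $m=\Omega(p/\epsilon)$.
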